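\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\st}[1]{\vspace{4mm}\noindent\textbf{#1}}
\newcommand{\hd}[1]{\vspace{4mm}\noindent\textsc{#1}}

\title{Mixing stationary fields with prescribed correlations:\\ the universal margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We find all laws $\mu$ such that every spectral density is attained by a mixing stationary sequence, or field on $\Z^d$, with margin $\mu$. They are the laws of $R\cos 2\pi\Theta$, where $\Theta$ is uniform and $R>0$ is an independent variable with infinite support. The field can then be taken to be a function of i.i.d.\ noise. The uniform law qualifies, so every autocorrelation function with a spectral density is the Spearman autocorrelation function of such a field.
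\end{abstract}

\section{Introduction}

A time series to be simulated is usually specified by a marginal law and an autocorrelation function, and the two may be incompatible. For random vectors, Devroye and Letac (2010) call a law \textit{universal} if it is compatible with every correlation matrix. They ask for a description of these laws, and in particular whether the uniform law is one of them. It is not. Uniform margins allow all correlation matrices up to order 9 (Devroye and Letac, 2015), but not of order 12 (Wang, Wang and Wang, 2019), nor even of order 10 (Wang and Zhang, 2026).

We solve the corresponding problem for stationary series and fields. Here the specifications should be visible on a single long run, so we require mixing, in the sense of ergodic theory. Fix $d\geq1$ and put $\T^d=\R^d/\Z^d$. A centered law $\mu$ of variance 1 is \textit{spectrally universal} if, for every even probability density $f$ on $\T^d$, there is a mixing strictly stationary field $(X_t)_{t\in\Z^d}$ with
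\begin{equation}\label{GOAL}
X_0\sim\mu,\qquad \E(X_0X_t)=\int_{\T^d}e^{2\pi i\,t\cdot\lambda}f(\lambda)\,d\lambda .
\end{equation}
The normal law is an example: filter Gaussian white noise by $\sqrt f$. This field is even a \textit{factor of i.i.d.}, meaning that $X_t=F((\xi_{t+u})_{u\in\Z^d})$ with $F$ measurable and the $\xi_u$ i.i.d. All such factors are mixing.

The rank two construction of Devroye and Letac (2010) has a familiar stationary version,
\begin{equation}\label{TONE}
X_t=R\cos 2\pi(\Theta+\omega\cdot t).
\end{equation}
Here $R,\Theta,\omega$ are independent, $\omega$ has density $f$, and $\Theta$ is uniform on $(0,1)$, as it will be throughout. If $R\cos2\pi\Theta\sim\mu$ then (\ref{GOAL}) holds. But each path is one sinusoid, and it displays neither $f$ nor, in general, $\mu$. Restarting the sinusoid at random times smears the spectrum, and filtering to repair the spectrum spoils the margin.

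The standard methods transform a Gaussian series coordinatewise (Sondhi, 1983; Cario and Nelson, 1996). They miss many spectra, as we recall at the end of Section 4. Kay (2010) superposes sinusoids of random frequency to get wide-sense stationary processes with any spectral density and a symmetric infinitely divisible margin, ergodic in mean and autocorrelation under certain conditions. Lee (2023) allows any margin, for a class of decreasing covariances. In ergodic theory, Alexeyev (1982) realizes the maximal spectral type by a bounded function, which prescribes the spectral measure only up to equivalence. Our result is the following.

\st{Theorem 1.1.} For a centered law $\mu$ of variance 1 the following are equivalent.
\begin{itemize}
\item[(a)] $\mu$ is spectrally universal.
\item[(b)] For every even probability density $f$ on $\T^d$, some factor of i.i.d.\ satisfies (\ref{GOAL}).
\item[(c)] $\mu$ is the law of $R\cos2\pi\Theta$, where $R$ is independent of $\Theta$, $R>0$ almost surely, and the support of $R$ is an infinite set.
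\end{itemize}

No regularity is asked of $f$, which may vanish on a dense open set. Absolute continuity cannot simply be dropped: by a theorem of Foia\c{s} and Str\u{a}til\u{a} (1968), certain continuous singular spectral measures belong to no ergodic sequence other than the Gaussian one.

After standardization, the beta law $\beta_{k,k}$ is spectrally universal exactly when $k>1/2$. Indeed, by Devroye and Letac (2010), $R$ has a density if $k>1/2$ and is constant if $k=1/2$. If $k<1/2$ the kurtosis $3(2k+1)/(2k+3)$ is below the minimum $3/2$ allowed by (c). By Khinchine's theorem, all symmetric unimodal densities with finite variance qualify as well. For the uniform law, the quantile transform gives an answer opposite to the one for matrices.

\st{Corollary 1.2.} Fix any law on $\R$ without atoms. A function on $\Z^d$ is the Spearman autocorrelation function of a factor of i.i.d.\ with this margin if and only if it is the Fourier transform of an even probability density on $\T^d$.

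\vspace{2mm}
The ``only if'' part is the classical fact that Bernoulli shifts have absolutely continuous spectrum. Since (b) implies (a), two implications remain. Section 2 proves that (a) implies (c). Section 3 shows how to force a spectral density below a given function without increasing the supremum of the field. Section 4 deduces that (c) implies (b).

\section{Facts about circular laws and waves}

We write $\law(Z)$ for the law of $Z$, $\W$ for the quadratic Wasserstein distance, and $f_X$ for the spectral density of a stationary field $X$. The norm $\|u\|_{C^k}$ is the largest of the sup norms of $u,u',\ldots,u^{(k)}$.

\hd{Circular measures.} Let $D_r$ denote the image of a measure under $x\mapsto rx$. Let $\alpha$ be the arcsine law of $\cos2\pi\Theta$, and let $\alpha_r=D_r\alpha$, with density $\pi^{-1}(r^2-x^2)_+^{-1/2}$ for $r>0$. A measure is \textit{circular} if it equals $\int\alpha_r\,\rho(dr)$ for a finite positive measure $\rho$ on $[0,\infty)$. Equivalently, it is the margin of a rotation invariant measure on the plane. For signed measures, $\nu\succeq\nu'$ means that $\nu-\nu'$ is circular. The margin of the uniform law on the unit disk is the semicircle law
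$$\sigma=\int_0^1\alpha_{\sqrt{1-s}}\,ds=2(1-x^2)\,\alpha .$$
We use Abel's inversion formula in the following form.

\st{Lemma 2.1.} Let $U$ be absolutely continuous on $[0,1]$, and let $Y\sim\beta_{1/2,1/2}$. Then
\begin{equation}\label{ABEL}
U(1-x^2)\,\alpha=U(0)\,\alpha+\int_0^1\alpha_{\sqrt{1-s}}\;b(s)\,ds,\qquad b(s)=\E\big(YU'(sY)\big).
\end{equation}
In particular, if $u$ is even and $C^2$ on $[-1,1]$, then $u\alpha\preceq u(1)\alpha+\frac14\|u''\|_\infty\,\sigma$.

\st{Proof.} For $U(w)=w^m$, $m\geq1$, formula (\ref{ABEL}) reduces to $mB(m,\frac12)\E(Y^m)=1$, which is true. The map $U'\mapsto b$ is a contraction of $L^1(0,1)$, so the general case follows by approximating $U'$ by polynomials. If $u(x)=U(1-x^2)$, then $|U'|=|u'(x)/2x|\leq\frac12\|u''\|_\infty$, and $\E Y=\frac12$. $\square$

\hd{Waves.} A \textit{wave} is a field
$$Y_t=P\big(\cos2\pi(\Theta+\omega\cdot t)\big),$$
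where the random pair $(P,\omega)$ is independent of $\Theta$, $\omega\in\T^d$, and $P$ is an odd polynomial whose degree and coefficients are bounded by constants. It is stationary, with a symmetric margin. Expand $P=\sum_kc_kT_k$ in Chebyshev polynomials, $T_k(\cos\theta)=\cos k\theta$. The spectral measure of $Y$ is then
\begin{equation}\label{SPEC}
\frac14\sum_k\E\big(c_k^2\,(\delta_{k\omega}+\delta_{-k\omega})\big).
\end{equation}
If it has a density $f_Y$, we call $(m\law(Y_0),mf_Y)$ a \textit{wave pair}, for any $m\geq0$. Every wave pair $(\nu,g)$ satisfies $\int g=\int x^2d\nu$. Finite sums of wave pairs are wave pairs, by mixing the laws of $(P,\omega)$. By (\ref{TONE}), $(\nu,g)$ is a wave pair whenever $\nu$ is circular with compact support, $g\geq0$ is even and $\int g=\int x^2d\nu$.

\hd{Proof that (a) implies (c).} Restricting the fields to a coordinate axis, we may assume $d=1$.

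\textit{The law $\mu$ is circular.} Let $f$ tend weakly to $\frac12(\delta_\lambda+\delta_{-\lambda})$, with $\lambda$ irrational. The corresponding sequences all have margin $\mu$, so they are tight and the products $X_0X_t$ are uniformly integrable. A limit in law has margin $\mu$ and covariance $\cos2\pi\lambda t$. It therefore has the form $U\cos2\pi\lambda t+V\sin2\pi\lambda t$. The characteristic function of $(U,V)$ agrees with that of $\mu$ on a dense set of rays, so it is radial.

For the other two conditions we use a consequence of Jensen's formula. If $F$ is entire, $|F(z)|\leq C(1+|z|)^Ce^{2\pi\delta|\mathrm{Im}\,z|}$, and $F$ vanishes on a set of integers of density greater than $2\delta$, then $F\equiv0$.

\textit{There is no atom at 0.} Suppose $\mu(\{0\})>2\delta>0$. Take $f$ supported in $[-\delta/2,\delta/2]$. Take $\chi$ with $\hat\chi$ smooth, supported in $[-\delta,\delta]$ and equal to 1 on the support of $f$. Put
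\begin{equation}\label{INT}
F(z)=\sum_nX_n\,\chi(z-n).
\end{equation}
Almost surely $X_n=O(1+|n|)$, so $F$ obeys the above bound, and $F(n)=X_n$. By the ergodic theorem $F$ vanishes on a set of integers of density $\mu(\{0\})$. Thus $X=0$, a contradiction.

\textit{The support of $R$ is infinite.} Suppose it is $\{r_1,\ldots,r_m\}$, with all $r_i>0$. Put $\lambda=1/(8m)$ and $\delta=\lambda^2$. Take $f$ supported in $\pm[\lambda-\delta/2,\lambda+\delta/2]$. In (\ref{INT}), let $\hat\chi$ be supported in $[\lambda-\delta,\lambda+\delta]$ and equal to 2 on $[\lambda-\delta/2,\lambda+\delta/2]$. Then $F$ is bounded on $\R$ and $X_n=\mathrm{Re}\,F(n)$.

For $a>b$ and $a+b\leq4m$, the Fourier transform of $F^a\bar F^b$ is supported in a compact subset of $(0,1)$. So $F^a\bar F^b=H(\cdot+1)-H$ with $H$ bounded, and the ergodic theorem gives $\E(F(0)^a\overline{F(0)}{}^b)=0$. Expanding $\E(X_0^{2j})$, we get $\E|F(0)|^{2j}=\E R^{2j}$ for $j\leq2m$. With $Q(y)=\prod_i(y-r_i^2)^2$ this yields $\E Q(|F(0)|^2)=0$.

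The entire function $Q(F(z)\overline{F(\bar z)})$ thus vanishes on $\Z$. It is bounded on $\R$ with spectrum in $[-4m\delta,4m\delta]$, so it is identically zero. Hence $F(z)\overline{F(\bar z)}$ is a nonzero constant and $F$ has no zeros. By Hadamard's theorem $F(z)=ce^{2\pi i\omega z}$ with $\omega$ real. Since $\omega$ is shift invariant it is constant, and the spectral measure of $X$ is atomic, a contradiction. (Related rigidity properties of unimodular sequences are discussed by Borichev, Sodin and Weiss (2017).) $\square$

\section{The use of Brownian motions for correcting a spectral density}

A \textit{noise} consists of countably many standard Brownian motions $B=(B^i)_{i\in I}$ on $[0,1]$ and countably many uniform variables, all independent. The uniform variables are known at time 0. A field $X$ is \textit{$\Lambda$-tame} if
$$X_t=\sum_{i\in I}\int_0^1A_s(t,i)\,dB^i_s,\qquad\mbox{in short}\quad X=\int_0^1A\,dB,$$
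where $A$ is predictable, is unchanged when $B$ is replaced by $-B$, and has norm at most $\Lambda$ as an operator from $\ell^2(I)$ to $\ell^2(\Z^d)$. The law of $X$ is then symmetric, and
\begin{equation}\label{ITO}
\E\Big(\sum_tc_tX_t\Big)^2=\E\int_0^1\|A_s^*c\|^2ds\leq\Lambda^2\|c\|^2 .
\end{equation}
So a stationary $\Lambda$-tame field has a spectral density, at most $\Lambda^2$. We call $X$ a \textit{$\Lambda$-tame factor} if, in addition, the noise is made of i.i.d.\ noises $\xi_u$ attached to the sites $u\in\Z^d$, and $A$ is equivariant under translations. Such a field is a factor of i.i.d., determined by $X_0$.

For a given noise, the variables $X_0$ of $\Lambda$-tame factors form a closed convex subset of $L^2$. Indeed, if they converge, then by It\^o's isometry and equivariance all rows of the integrands converge almost everywhere along a subsequence, and this preserves the three conditions on $A$.

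The next lemma is the key to the construction. Its proof adapts the random walk with frozen constraints of Lovett and Meka (2015), with mass transport in place of their dimension count.

\st{Lemma 3.1.} For all $\Lambda,\epsilon>0$ there is $\delta>0$ with the following property. Let $X$ be a bounded $\Lambda$-tame factor, and let $g\geq0$ be even with $\int(f_X-g)_+\leq\delta$. Then there is a $\Lambda$-tame factor $X'$ of the same noise such that
$$f_{X'}\leq g,\qquad\|X_0'\|_\infty\leq\|X_0\|_\infty,\qquad\|X'_0-X_0\|_2\leq\epsilon .$$

\st{Proof.} Put $b=\|X_0\|_\infty$ and $\eta=\epsilon/2$. Let $K$ be the contraction of $\ell^2(\Z^d)$ with Fourier multiplier $\min(1,\sqrt{g/f_X})$, taken to be 1 where $f_X=0$. Put
$$C=KA,\qquad X(s)=\int_0^sA\,dB,\qquad G(s)=\int_0^sC\,dB .$$
The field $G(1)$ has spectral density $\min(f_X,g)$. By the martingale property, for all $s$,
$$|X_0(s)|\leq b,\qquad\E\big(G_0(s)-X_0(s)\big)^2\leq\int(\sqrt{f_X}-\sqrt g)_+^2\leq\delta .$$

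Fix $n$. We define $Y(s)$ successively on the intervals $(k/n,(k+1)/n]$, starting from $Y(0)=0$. On such an interval let
$$S=\{t:\ |Y_t(k/n)|\geq b+\eta\}.$$
Let $V_s$ be the partial isometry in the polar decomposition of $\mathbf 1_SC_s$. It is the strong limit of $\mathbf 1_SC_s(\theta+C_s^*\mathbf 1_SC_s)^{-1/2}$ as $\theta\downarrow0$, so it is predictable, equivariant and even in $B$. Its range lies in $\ell^2(S)$, and $Q_s=\mathrm{Id}-V_s^*V_s$ is the orthogonal projection on the kernel of $\mathbf 1_SC_s$. Set
$$dY=C_sQ_s\,dB .$$
Then $Y(1)$ is a $\Lambda$-tame factor. Since $\|Q_sC_s^*c\|\leq\|C_s^*c\|$, its spectral density is at most $\min(f_X,g)$, by (\ref{ITO}).

A coordinate that has entered $S$ never moves again. Thus $(|Y_0(1)|-b-\eta)_+$ is at most the largest modulus of the $n$ increments of $Y_0$. Each increment has fourth moment $O(\Lambda^4/n^2)$, so
\begin{equation}\label{OVER}
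\big\|(|Y_0(1)|-b-\eta)_+\big\|_2=O(\Lambda n^{-1/4}).
\end{equation}

Let $\Delta(s)=\E(Y_0(s)-G_0(s))^2$. Its derivative is $\E\|He_0\|^2$, where $H=V_sC_s^*$ and $e_0$ is the unit vector at the origin. The operator $H$ on $\ell^2(\Z^d)$ is equivariant, has norm at most $\Lambda$, and its rows outside $S$ vanish. Therefore
$$\Delta'(s)=\sum_t\E H(t,0)^2=\sum_t\E H(0,-t)^2\leq\Lambda^2\,\PP(0\in S).$$
If $0\in S$ then $|Y_0(k/n)-X_0(k/n)|\geq\eta$. As $\Delta$ is nondecreasing, $\PP(0\in S)\leq2\eta^{-2}(\Delta(s)+\delta)$. Gronwall's lemma gives $\Delta(1)\leq\delta e^{2\Lambda^2/\eta^2}$, whence
\begin{equation}\label{GRON}
\|Y_0(1)-X_0\|_2\leq2\sqrt\delta\,e^{\Lambda^2/\eta^2}.
\end{equation}

Let $Z_0$ be a weak limit point in $L^2$ of $Y_0(1)$ as $n\to\infty$. Tameness, the spectral bound (a family of upper bounds on the left side of (\ref{ITO})), and inequalities of the form (\ref{OVER}) and (\ref{GRON}) all define closed convex sets, which are weakly closed. So $Z$ is a $\Lambda$-tame factor with $f_Z\leq g$ and $|Z_0|\leq b+\eta$, and it satisfies (\ref{GRON}). Take $X'=bZ/(b+\eta)$, and choose $\delta$ so that the right side of (\ref{GRON}) is $\eta$. $\square$

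\st{Lemma 3.2.} Let $Y$ be a wave with spectral density $g$. There are stationary tame fields $Y'$ with $f_{Y'}\leq g$ and $\|Y_0'\|_\infty\leq\|Y_0\|_\infty$ for which $\W(\law(Y'_0),\law(Y_0))$ is arbitrarily small.

\st{Proof.} We shall multiply $Y$ by a slowly varying field of modulus close to 1. First round the coefficients $c_k$ towards zero on a fine grid, and multiply by a constant slightly below 1. This changes $Y_0$ little, and increases neither (\ref{SPEC}) nor the supremum. So we may assume that $P$ takes finitely many values.

Fix $\epsilon>0$. Let $\varphi$ be the convolution of the indicator of the unit cube of $\R^d$ with a concentrated Schwartz probability density whose Fourier transform has compact support. Then $\varphi\geq0$ and $\sum_{n\in\Z^d}\varphi(x-n)=1$. The function $\kappa=|\hat\varphi|^2$ is supported in a cube $\Gamma=[-K,K]^d$, and we can arrange $(1-\epsilon)^2\leq\int\kappa\leq1$. For an integer $L>2K$, consider on $\T^d$ the kernel $\kappa_L(\lambda)=L^d\kappa(L\lambda)$ and the uniform density $u_L$ on $\Gamma/L$.

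Replace $\omega$ by a variable $\omega_L$ with finitely many values. This gives a wave $Y^L$ with $Y^L_0=Y_0$. Take $\omega_L$ so close to $\omega$ that the spectral measure $\varsigma_L$ of $Y^L$ satisfies
$$\|\kappa_L*\varsigma_L-\kappa_L*g\|_1+\|u_L*\varsigma_L-u_L*g\|_1\leq1/L .$$
Put $\psi=\min(1,g/(\kappa_L*\varsigma_L))$, with $\psi=1$ where the denominator vanishes. As $L\to\infty$ we have $\int(1-\psi)g\leq\int(\kappa_L*\varsigma_L-g)_+\to0$, and therefore
\begin{equation}\label{PSI}
\int(1-\psi)\,(u_L*\varsigma_L)\to0 .
\end{equation}
For each value $v$ of $(P,\omega_L)$ let $\Sigma_v=\{\pm k\omega_L:c_k\neq0\}$, and define an even function on $\T^d$ by
$$g_v(\theta)=\min\{\psi(\lambda+y/L):\ \lambda\in\Sigma_v,\ y\in\Gamma,\ y\equiv\theta\ \mathrm{mod}\ \Z^d\},$$
an empty minimum being 1. We have $\int(1-g_v)\leq\sum_{\lambda\in\Sigma_v}\int_\Gamma(1-\psi(\lambda+y/L))\,dy$. The nonzero $c_k^2$ are bounded below, so the mean of this sum over $v$ is at most a constant, independent of $L$, times the integral in (\ref{PSI}).

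Let $Z_n$, $n\in\Z^d$, be the values at time 1 of independent processes $\Lambda B^n$ stopped on reaching $\pm1$. Choose $\Lambda$ so that $\|Z_0\|_2\geq1-\epsilon$. This is a $\Lambda$-tame factor with $f_Z\leq1$. Take $\delta$ from Lemma 3.1, and call $v$ good if $\int(1-g_v)\leq\delta$. Fix $L$ so large that $v$ is good with probability at least $1-\epsilon$. For good $v$, Lemma 3.1 gives $Z^v$ with $|Z^v_0|\leq1$, $f_{Z^v}\leq g_v$ and $\|Z_0^v-Z_0\|_2\leq\epsilon$. For the other $v$ put $Z^v=0$. With $V$ uniform on the unit cube, and $(P,\omega_L),\Theta,V,B$ independent, set
$$W_t=\sum_nZ^v_n\,\varphi(t/L+V-n),\qquad Y'_t=Y^L_tW_t,\qquad v=(P,\omega_L).$$

Clearly $|W_t|\leq1$. The field $Y'$ is the image of $Z^v$ under a matrix that is known at time 0 and has bounded absolute row and column sums, so it is tame. Given $v$, the field $W$ is stationary and independent of $Y^L$, with spectral density $\kappa_L(\lambda)f_{Z^v}(L\lambda)$. By the definition of $g_v$, the translate of this density by $\lambda'\in\Sigma_v$ is at most $\psi(\lambda)\kappa_L(\lambda-\lambda')$. Hence $f_{Y'}\leq\psi\cdot(\kappa_L*\varsigma_L)\leq g$.

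With $Z$ in place of $Z^v$, the norm $\|W_0\|_2$ would be at least $(1-\epsilon)^2$. So it is at least $(1-\epsilon)^2-\epsilon$ given a good $v$, and $\E(1-|W_0|)^2\leq1-\E W_0^2=O(\epsilon)$. By symmetry, $Y'_0$ has the law of $Y_0|W_0|$, which concludes the proof. $\square$

\st{Lemma 3.3.} Let $X$ be a bounded tame factor, let $N$ and $Y$ be waves with spectral densities, and let $J$ be Bernoulli with mean $q$, all independent. Put
$$X^*=J(X_0+N_0)+(1-J)Y_0,\qquad b=\max(\|X_0\|_\infty+\|N_0\|_\infty,\ \|Y_0\|_\infty).$$
For each $\epsilon>0$, after adding fresh noise at every site, there is a tame factor $X'$ such that
$$|X'_0|\leq b,\qquad f_{X'}\leq q(f_X+f_N)+(1-q)f_Y,$$
$$\W(\law(X_0'),\law(X^*))\leq\epsilon,\qquad\|X'_0-X_0\|_2\leq\|X^*-X_0\|_2+\epsilon .$$

\st{Proof.} By Lemma 3.2 we may replace $N$ and $Y$ by stationary tame fields. Attach to each site $u$ independent copies $J^u,N^u,Y^u$ and an independent uniform label. Let $u(t)$ be the site of $t+[-n,n]^d$ with the smallest label, and set
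$$X^n_t=J^u(X_t+N^u_{t-u})+(1-J^u)Y^u_{t-u},\qquad u=u(t).$$
Then $(X_0,X_0^n)$ has the law of $(X_0,X^*)$. Different copies use different Brownian motions and act on disjoint sets of sites. So $X^n$ is a $\Lambda$-tame factor, where $\Lambda^2$ is the sum of the squared constants of $X$, $N$ and $Y$. This $\Lambda$ does not depend on $n$.

The function $k_n(t)=\PP(u(t)=u(0))$ is positive definite and tends to 1 pointwise. In terms of the covariances $c_X,c_N,c_Y$, the covariance of $X^n$ is
$$q^2c_X+k_n\big((q-q^2)c_X+qc_N+(1-q)c_Y\big).$$
Thus $f_{X^n}\to q(f_X+f_N)+(1-q)f_Y$ in $L^1$. Apply Lemma 3.1 to $X^n$ with $n$ large. $\square$

\section{Construction}

\hd{A particular case.} We first treat the pairs $(\mu,f)$ that can be cut into smooth pieces. The exact field is a limit of improving approximations, as in the isomorphism theory of Ornstein (1974).

\st{Proposition 4.1.} Let $\mu$ and $f$ be as in (\ref{GOAL}), and let $0<M\leq\infty$. Suppose that
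$$\mu=\nu_*+\sum_{i\geq1}\nu_i,\qquad f\geq\sum_{i\geq1}g_i,$$
where
\begin{itemize}
\item[(i)] each $(\nu_i,g_i)$ is a wave pair, and $\nu_i$ has a $C^\infty$ density with compact support in $(-M,M)$;
\item[(ii)] $\nu_*$ is the margin of a radial lower semicontinuous function $h:\R^2\to[0,\infty]$ that is positive exactly on the open disk of radius $M$.
\end{itemize}
Then some factor of i.i.d.\ satisfies (\ref{GOAL}).

\vspace{2mm}
This already settles the uniform law, with all $\nu_i=0$ and $h(x)$ proportional to $(3-|x|^2)_+^{-1/2}$.

\st{Proof.} The function $f-\sum g_i$ has integral $\int x^2d\nu_*>0$. Normalize it to a probability density $g_0$. We choose inductively increasing integers $n_j$ and smooth radial functions $h_j\geq0$ with compact support in the disk, keeping $h_1+\cdots+h_j<h$ on the disk. Let $\bar h_j$ be the margin of $h_j$, let $s_j$ be its second moment, and put
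$$\mu_j=\sum_{i\leq n_j}\nu_i+\sum_{l\leq j}\bar h_l,\qquad f_j=\sum_{i\leq n_j}g_i+\sum_{l\leq j}s_lg_0\leq f .$$
Let $m_j$ be the mass of $\mu_j$, and let $b_j<M$ be the largest point of its support. Since $h-h_1-\cdots-h_j$ stays positive and lower semicontinuous on the disk, we can arrange that $h_{j+1}>0$ on a closed disk of radius $a_j>b_j$, and that
\begin{equation}\label{FAST}
\int(1+x^2)\,d(\mu-\mu_j)\leq4^{-j}.
\end{equation}

Say that a tame factor $X$ is of \textit{stage $j$} if
$$|X_0|\leq b_j,\qquad m_jf_X\leq f_j,\qquad\W(\law(X_0),\mu_j/m_j)\leq\delta_j ,$$
where $\delta_j\in(0,4^{-j}]$ is specified as follows. Let $\phi$ be a smooth circular probability density supported in $[-\eta,\eta]$, where $\eta\leq\min(2^{-j},(a_j-b_j)/2,\sqrt{s_{j+1}})$. For $X$ of stage $j$, the signed measure
$$w=m_j\law(X_0)*\phi-\mu_j$$
has an even density, supported in a fixed compact subset of $(-a_j,a_j)$, and
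$$\|w\|_{C^2}\leq\|\mu_j*\phi-\mu_j\|_{C^2}+\delta_j\|\phi\|_{C^3}.$$
By Lemma 2.1, $w\preceq C_j\|w\|_{C^2}D_{a_j}\sigma$, with $C_j$ depending only on $a_j$ and $b_j$. On the other hand $\bar h_{j+1}\succeq cD_{a_j}\sigma$ for some $c>0$. We choose first $\phi$ and then $\delta_j$ so that $w\preceq\bar h_{j+1}$ for every $X$ of stage $j$.

Since $(\mu_1,f_1)$ is a wave pair, Lemma 3.3 with $q=0$ and $X=N=0$ gives a factor of stage 1. Now let $X$ be of stage $j$. Let $N$ be a wave with margin $\phi$ and spectral density proportional to $g_0$. The pair
\begin{equation}\label{REST}
\big(\mu_{j+1}-m_j\law(X_0)*\phi,\ \ f_{j+1}-m_j(f_X+f_N)\big)
\end{equation}
is the sum of the $(\nu_i,g_i)$ with $n_j<i\leq n_{j+1}$ and of
$$\big(\bar h_{j+1}-w,\ \ f_j-m_jf_X+(s_{j+1}-m_j\E N_0^2)g_0\big).$$
In the last pair the measure is circular with compact support, the function is nonnegative, and its integral is the second moment of the measure. So (\ref{REST}) is a wave pair, of mass $m_{j+1}-m_j$. Let $Y$ be the corresponding wave.

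Apply Lemma 3.3 with $q=m_j/m_{j+1}$. Here $X^*$ has law exactly $\mu_{j+1}/m_{j+1}$ and $b\leq b_{j+1}$. For $\epsilon=\delta_{j+1}$ we therefore obtain a factor $X'$ of stage $j+1$. Moreover
$$\E(X^*-X_0)^2=q\E N_0^2+(1-q)\E X_0^2+(1-q)\E Y_0^2=O(4^{-j}).$$
Indeed $1-q=O(4^{-j})$ and $m_j\E X_0^2=1-O(4^{-j})$, by (\ref{FAST}) and $\delta_j\leq4^{-j}$, while $(1-q)\E Y_0^2\leq(1-m_j\E X_0^2)/m_{j+1}$.

We thus get factors $X^j$ of every stage, on one i.i.d.\ family, with $\|X_0^{j+1}-X_0^j\|_2=O(2^{-j})$. Their $L^2$ limit is a factor of i.i.d.\ with margin $\mu$. Its spectral measure is at most $f(\lambda)d\lambda$, and both have mass 1, so they are equal. $\square$

\hd{The general case.} When $R$ is discrete, for instance, pure sinusoids give no decomposition as in Proposition 4.1. We gain the necessary freedom from their harmonics, which return to the support of $f$ modulo $\Z^d$.

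Let $\mu=\int\alpha_r\,\rho(dr)$ satisfy (c). Fix a symmetric set $E\subset\T^d$ of positive measure on which $f$ is bounded below by a positive constant. Call a law \textit{admissible} if it is the margin of a wave whose spectral density is bounded and vanishes off $E$. Multiplication by an integer $k\geq1$ preserves Lebesgue measure on $\T^d$. So by (\ref{SPEC}), the margin of a wave is admissible as soon as $\omega$ has a bounded density and $c_k\neq0$ only when $k\omega\in E$.

By Parseval's formula, for every measurable $E'$,
\begin{equation}\label{FEJ}
|\{\omega\in E':k\omega\in E\}|\to|E'|\,|E|\qquad(k\to\infty).
\end{equation}
Choose $n\geq1$ such that $E_k=\{\omega\in E:k\omega\in E\}$ has positive measure for all $k>2n$.

Let $I_1\subset I_2\subset\cdots$ be compact intervals exhausting $(0,\infty)$, such that $\rho|_{I_1}$ has at least $n+1$ points in its support. Then $\rho$ is the sum of the measures $2^{-l}\rho|_{I_1}+\rho|_{I_{l+1}\setminus I_l}$, $l\geq1$. Share $f$ among them in proportion to their second moments. Decompositions as in Proposition 4.1 can be rescaled and summed, so it suffices to decompose each part. We may therefore assume that the support of $\rho$ has at least $n+1$ points, a minimum $r_0>0$ and a maximum $M<\infty$. For a signed measure $\nu$ write $\widetilde\nu=\int D_r\nu\,\rho(dr)$, so that $\widetilde\alpha=\mu$.

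The first lemma extracts a semicircular component from $\mu$. This is where the number of support points matters.

\st{Lemma 4.2.} There are $c>0$ and an admissible law $\beta$ on $[-M,M]$, with a density that is smooth near 0, such that $\mu-\tau\beta\succeq\tau c\,\widetilde\sigma$ for all small $\tau>0$.

\st{Proof.} Take even smooth functions $p_0,\ldots,p_n$ with compact support in $(-r_0,r_0)$ such that $\int x^{2l}p_i(x)dx=\mathbf 1_{\{i=l\}}$ for $0\leq i,l\leq n$. The functions $1,r^2,\ldots,r^{2n}$ are linearly independent in $L^2(\rho)$. Hence there is a polynomial $a(r)$ such that the functions
$$m_i(r)=r^{2i}\int x^{2i}\,d\big(\sigma+a(r)\alpha\big),\qquad0\leq i\leq n,$$
all have $\rho$-mean zero. For $r_0\leq r\leq M$ define $u_r$ on $[-1,1]$ by
$$D_r(u_r\alpha)=-D_r\sigma+\sum_im_i(r)p_i(x)\,dx,\qquad\mbox{so that}\quad\int D_r(u_r\alpha)\,\rho(dr)=-\widetilde\sigma .$$
The $u_r$ are even and smooth, and each derivative is bounded uniformly in $r$. The measures $u_r\alpha$ and $a(r)\alpha$ have the same moments up to order $2n$. So the Chebyshev expansion of $u_r$ reads
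$$u_r=a(r)+\sum_{k>2n,\ k\ \mathrm{even}}u_{r,k}T_k .$$
Truncate it at an index $K$ such that the remainder has $C^2$ norm at most $1/2$ for all $r$.

Identify $\alpha$ with its density. Putting $x=\cos\theta$, one checks that $T_k\alpha=-\big((T_{k-1}-T_{k+1})\alpha\big)'/(2k)$. The truncated sum times $\alpha$ is therefore $-(V_r\alpha)'$, where
$$V_r=\sum_jd_j(r)T_j,\qquad\sum_jd_j(r)=0,$$
and $j$ runs over the odd integers in $(2n,K+1]$. By (\ref{FEJ}) there is an odd $l>K+1$ such that $|E_j\cap E_l|>0$ for all these $j$. Let $\omega$ be uniform on $E$, and put
$$V_{r,\omega}=\sum_jd_j(r)\,\frac{\mathbf 1_{E_j\cap E_l}(\omega)}{\PP(\omega\in E_j\cap E_l)}\,(T_j-T_l).$$
This odd polynomial vanishes at $\pm1$, and its mean over $\omega$ is $V_r$.

For small $\epsilon>0$, the map $P_{r,\omega}(x)=x+\epsilon V_{r,\omega}(x)$ is a diffeomorphism of $[-1,1]$. The image of $\alpha$ under $P=P_{r,\omega}$ has, relative to $\alpha$ and at the point $y=P(x)$, the density
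$$\frac1{P'(x)}\left(\frac{1-P(x)^2}{1-x^2}\right)^{1/2}.$$
The quotient in parentheses is a polynomial in $(x,\epsilon)$, equal to 1 at $\epsilon=0$. So this relative density is smooth in $(y,\epsilon)$ up to $y=\pm1$. It equals $1-\epsilon(V_{r,\omega}\alpha)'/\alpha+O(\epsilon^2)$ in $C^2$, uniformly in $r$ and $\omega$. Fix $\epsilon$ small enough. The average over $\omega$ of the image laws is then
$$\beta_r=\big(1+\epsilon(u_r-a(r)+e_r)\big)\alpha,\qquad e_r\mbox{ even},\quad\|e_r\|_{C^2}\leq1 .$$

Let $\beta=\int D_r\beta_r\,\rho(dr)$. Its density is smooth on $(-r_0,r_0)$. It is the margin of the wave with polynomial $RP_{R,\omega}$, where $R\sim\rho$ is independent of $\omega$, so it is admissible. Finally
$$\mu-\tau\beta=\int D_r\Big(\big(1-\tau+\tau\epsilon a(r)\big)\alpha+\tau\epsilon(\sigma-e_r\alpha)\Big)\rho(dr),$$
and $e_r\alpha\preceq\alpha+\sigma/4$ by Lemma 2.1. The claim follows with $c=3\epsilon/4$. $\square$

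\vspace{2mm}
The second lemma uses a wave with flat crests. Its margin is more singular at the endpoints than the arcsine law, and this will let us divide a continuous random scale out of $\mu$.

\st{Lemma 4.3.} There are an admissible law $\gamma$ with a smooth density on $(-1,1)$, constants $C\geq1$ and $c_0>0$, and a nonnegative function $\ell(s)=c_0s^{-5/4}+O(s^{-3/4})$ on $(0,1)$ such that
\begin{equation}\label{LEVY}
\gamma+(C-1)\alpha-C\sigma=\int_0^1(\alpha-\alpha_{\sqrt{1-s}})\,\ell(s)\,ds .
\end{equation}

\st{Proof.} Such integrals converge in total variation, because $\|\alpha-\alpha_{\sqrt{1-s}}\|=O(\sqrt s)$. Let $k=2n+1$, and let $\gamma$ be the image of $\alpha$ under
$$P(x)=\frac{k^2x-T_k(x)}{k^2-1}.$$
Taking $\omega$ uniform on $E_k$ shows that $\gamma$ is admissible. We have $|T_k'|<k^2$ on $(-1,1)$, $T_k'(1)=k^2$ and $T_k''(1)>0$. So $P(1)=1$, $P'>0$ on $(-1,1)$, and $P'$ has simple zeros at $\pm1$.

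Put $z=1-x^2$, $y=P(x)$ and $w=1-y^2$. Then $w/z^2$ and $P'(x)/z$ are polynomials in $z$, positive on $[0,1]$, and $z\mapsto\sqrt w$ is a diffeomorphism of $[0,1]$. The density of $\gamma$ at $y$ is $1/(\pi\sqrt z\,P'(x))$. It follows that
$$\gamma=w^{-1/4}A(\sqrt w)\,\alpha=\big(A(0)w^{-1/4}+U(w)\big)\alpha,$$
with $A$ smooth and positive on $[0,1]$, $U(0)=0$ and $U'(w)=O(w^{-3/4})$. To $U$ we apply (\ref{ABEL}), where $b(s)=O(s^{-3/4})$. For the first term, homogeneity gives
$$\int_0^\infty\big(w^{-1/2}-(w-s)_+^{-1/2}\big)s^{-5/4}ds=c_1w^{-3/4},$$
and integrating against $e^{-w}dw$ shows that $c_1>0$. In other words,
$$c_1w^{-1/4}\alpha=4\alpha+\int_0^1(\alpha-\alpha_{\sqrt{1-s}})s^{-5/4}ds .$$
Altogether $\gamma=c_2\alpha+\int_0^1(\alpha-\alpha_{\sqrt{1-s}})\ell_0(s)ds$, where $\ell_0(s)=c_0s^{-5/4}-b(s)$ and $c_0=A(0)/c_1$. Comparing masses gives $c_2=1$. As $\ell_0$ is bounded below, we can take $\ell=\ell_0+C$ with $C$ large. $\square$

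\st{Proof that (c) implies (b).} Take $\tau$ small and $\epsilon=\tau c/(2C)$, with $c$ and $C$ from the last two lemmas. Put
$$\nu=\mu+\epsilon\big(\widetilde\gamma+(C-1)\mu-C\widetilde\sigma\big),\qquad\nu'=\tau\beta+\epsilon\widetilde\gamma,\qquad\nu''=\nu-\nu' .$$
Lemma 4.2 gives $\nu''\succeq\frac12\tau c\,\widetilde\sigma$. Thus $\nu$ is a symmetric, absolutely continuous probability on $[-M,M]$. As $\beta$ and $\widetilde\gamma$ are admissible, there is a wave pair $(\nu',g')$ with $g'\leq O(\tau)\mathbf 1_E$. We fix $\tau$ so small that $g'\leq f$.

Let $(\zeta_t)$ be the subordinator with Laplace exponent
$$\Phi(z)=\int_0^1\big(1-(1-s)^{z/2}\big)\ell(s)\,ds,$$
and let $S=\exp(-\zeta_T)$, where $T$ is an independent exponential time of mean $\epsilon$. We compare Mellin transforms. For $z>0$, by (\ref{LEVY}),
$$\int|x|^zd\nu=(1+\epsilon\Phi(z))\int|x|^zd\mu,\qquad\E(S^z)=\frac1{1+\epsilon\Phi(z)} .$$
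Therefore $\mu=\E(D_S\nu)=\E(D_S\nu')+\E(D_S\nu'')$.

Because $\ell(s)\sim c_0s^{-5/4}$ at 0, the characteristic function of $\zeta_t$ is $O(\exp(-c't|\theta|^{1/4}))$ for some $c'>0$. So $\zeta_t$ has a continuous density for $t>0$. By Fatou's lemma $S$ has a lower semicontinuous density on $(0,1)$, which we write as $\sum_ik_i$ with $0\leq k_i\in C_c^\infty(0,1)$. Also, 1 belongs to the support of $S$. Define
$$\nu_i=\int D_s\nu'\,k_i(s)\,ds,\qquad g_i=g'\int s^2k_i(s)\,ds,\qquad\nu_*=\E(D_S\nu'').$$

The $(\nu_i,g_i)$ are wave pairs, $\sum g_i\leq f$, and $\nu_i$ has compact support in $(-M,M)$. The measure $\nu'$ is the sum of a smooth density and of a measure supported away from 0. Multiplicative convolution with $k_i$ turns each of these into a smooth density. This is condition (i) of Proposition 4.1.

The measure $\nu''$ is circular, with a radial measure $\rho''$ on $(0,M]$. The radial measure of $\nu_*$ then has the density $\sum_i\int k_i(y/r)r^{-1}\rho''(dr)$, which is lower semicontinuous for $y>0$ and zero for $y\geq M$. So $\nu_*$ is the margin of a radial function $h$, lower semicontinuous off the origin. Since $\nu''\succeq\frac12\tau c\,\widetilde\sigma$ and 1 is in the support of $S$, we may take $h$ bounded below by a positive constant near each point of the open disk of radius $M$, the origin included. Giving $h(0)$ a small positive value yields condition (ii). Proposition 4.1 now applies, and Theorem 1.1 is proved. $\square$

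\hd{Comments.} Gaussian copulas cannot give Corollary 1.2. Let a Gaussian field with spectral measure $\varsigma$ be mapped to uniform margins by the normal distribution function. By the Hermite expansion in Section 4 of Devroye and Letac (2010), the new spectral measure is $\sum_jp_{2j+1}\varsigma^{*(2j+1)}$, with all $p_{2j+1}>0$. If this measure has a density then so does $\varsigma$, and the supports of its odd convolution powers cover $\T^d$. Every spectrum with a gap is therefore out of reach of that method.

Theorem 1.1 is an existence statement. The function of the noise that it provides is two-sided and has infinite range, and we claim no rate of mixing. We do not know for which $\mu$ and $f$ it can be taken to depend on the past only.

\section{References}

\hd{Alexeyev, V. M.} (1982) ``Existence of a bounded function of the maximal spectral type'' \textit{Ergodic Theory Dynam. Systems}, \textbf{2}, 259-261.

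\hd{Borichev, A., Sodin, M. and Weiss, B.} (2017) ``Spectra of stationary processes on $\Z$'' arXiv:1701.03407.

\hd{Cario, M. C. and Nelson, B. L.} (1996) ``Autoregressive to anything: time-series input processes for simulation'' \textit{Oper. Res. Lett.}, \textbf{19}, 51-58.

\hd{Devroye, L. and Letac, G.} (2010) ``Copulas in three dimensions with prescribed correlations'' arXiv:1004.3146.

\hd{Devroye, L. and Letac, G.} (2015) ``Copulas with prescribed correlation matrix'' \textit{S\'eminaire de Probabilit\'es XLVII}, Lecture Notes in Math., \textbf{2137}, 585-601.

\hd{Foia\c{s}, C. and Str\u{a}til\u{a}, S.} (1968) ``Ensembles de Kronecker dans la th\'eorie ergodique'' \textit{C. R. Acad. Sci. Paris S\'er. A}, \textbf{267}, 166-168.

\hd{Kay, S.} (2010) ``Representation and generation of non-Gaussian wide-sense stationary random processes with arbitrary PSDs and a class of PDFs'' \textit{IEEE Trans. Signal Process.}, \textbf{58}, issue 7.

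\hd{Lee, J.} (2023) ``On the construction of stationary processes and random fields'' arXiv:2312.07775.

\hd{Lovett, S. and Meka, R.} (2015) ``Constructive discrepancy minimization by walking on the edges'' \textit{SIAM J. Comput.}, \textbf{44}, 1573-1582.

\hd{Ornstein, D. S.} (1974) \textit{``Ergodic Theory, Randomness, and Dynamical Systems.''} Yale University Press, New Haven.

\hd{Sondhi, M. M.} (1983) ``Random processes with specified spectral density and first-order probability density'' \textit{Bell System Tech. J.}, \textbf{62}, 679-701.

\hd{Wang, B., Wang, R. and Wang, Y.} (2019) ``Compatible matrices of Spearman's rank correlation'' \textit{Statist. Probab. Lett.}, \textbf{151}, 67-72.

\hd{Wang, R. and Zhang, Z.} (2026) ``The exact dimensional threshold for Spearman rank-correlation compatibility'' arXiv:2609.16278.

\end{document}
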